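\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\mprob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Succ}{\mathsf S}

\begin{document}

\begin{center}
{\bf\Large Exact recovery in arbitrarily varying weighted stochastic block models: the Renyi threshold and the smallest list}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the limits of exact recovery in a weighted stochastic block model whose edge distributions change from one pair of nodes to the next. Each pair has its own within-community and between-community distributions, selected from a known family by an adversary who does not see the communities. For logarithmic degrees and any fixed numbers of communities and edge colors, we find a sharp threshold in the smallest Renyi divergence of order $\frac12$ over the convex hull of the family. Below the threshold, the optimal probability of exact recovery tends to $0$. Above it, this probability tends to $1/D$, where $D$ is the length of the longest chain in the hull in which the between-community distribution of each member is the within-community distribution of the next. A polynomial-time algorithm then returns $D$ partitions, one of which is exactly correct, and no shorter list suffices. Thus, an arbitrarily varying graphical channel needs the list size prescribed by classical coding theory, even though its code cannot be designed. The main step of the proof shows that the competing explanations of a graph correspond to mirrors of finite reflection groups. We also derive consequences for censored block models and Gaussian weights.
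\end{abstract}

\section{Introduction}

The strength of a tie in a network depends on more than the communities of its endpoints. Two people may talk often because they live nearby, and two proteins may appear to interact because they have been tested together many times. Such effects vary from pair to pair, are seldom recorded, and may have a large-scale structure of their own. The stochastic block model leaves them out, since it uses the same two distributions for every pair of nodes.

Under that assumption, exact recovery is well understood. Sharp thresholds for unweighted graphs were found by Abbe et al.~\cite{ABH} and Mossel et al.~\cite{MNS}. Jog and Loh~\cite{JL} showed that for colored edges, the threshold is set by the Renyi divergence of order $\frac12$ between the within-community and between-community distributions. Later work treats unknown distributions and more general weights~\cite{AS,YP,XJL,ADL}. Jog and Loh also interpret their threshold as the capacity of a \emph{graphical channel}~\cite{AM}: each pair of nodes sends one bit, ``same'' or ``different,'' through a fixed memoryless channel.

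This interpretation suggests how to model the effects above. In an \emph{arbitrarily varying channel}~\cite{BBT}, every channel use has its own state, and the states are chosen by an adversary who does not know the message. The adversary can sometimes block communication by imitating a second sender~\cite{CN}. The receiver must then output a list, and the smallest possible list size was found by Blinovsky et al.~\cite{BNP} and Hughes~\cite{Hug}. These theorems depend on the freedom to choose a good code. A graphical channel offers no such freedom, and its codewords are strongly dependent.

The existing work on robust community recovery addresses different adversaries. A monotone adversary sees the communities, but may only add edges within them and delete edges between them~\cite{FK,MPW}; see also the nonhomogeneous model studied in~\cite{Bha}. Semidefinite programs attain the exact recovery threshold against such an adversary~\cite{HWX,PW}. In these models, however, every within-community probability exceeds every between-community probability. Other results permit arbitrary changes to a small fraction of the edges or nodes, and give weak or partial recovery~\cite{DDNS,LM,Hop}. Makarychev et al.~\cite{MMV} give a constant-factor approximation for balanced cut under permutation-invariant noise, and Charikar et al.~\cite{CSV} use lists to recover planted partitions approximately. We know of no sharp threshold, or exact list size, for a model in which all edges vary and the ranges of the two kinds of distributions may overlap.

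In this paper, we ask what becomes of the Renyi threshold when the graphical channel is arbitrarily varying. The answer involves two numbers. The first is the smallest Renyi divergence in the convex hull of the states, and it locates the threshold. The second is an integer $D$, which we call the depth. Above the threshold, the communities can be narrowed down to $D$ candidates and no further, so the best probability of exact recovery tends to $1/D$. The lower bounds adapt known arguments. Our main contribution is the matching upper bound, which says that the dependence among the codewords never helps the adversary.

Section~\ref{SecSetup} describes the model. Section~\ref{SecMain} states the results and works out several examples, and Section~\ref{SecProofs} gives the proofs. Some open questions appear in Section~\ref{SecDiscussion}.

\section{Background and problem setup}
\label{SecSetup}

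Fix integers $K\ge2$ and $L\ge1$, and let $V$ be a set of $N=Kn$ nodes. A \emph{labeling} is a map $\tau:V\to[K]$ that takes each value $n$ times. We write $d(\tau,\tau')$ for the fraction of nodes at which two labelings differ, minimized over permutations of $[K]$. The true labeling $\sigma$ is uniformly distributed.

For $z\in\R_+^L$, let $P_z$ be the distribution on $\{0,1,\dots,L\}$ that gives mass $z_\ell\log n/n$ to each color $\ell\ge1$. The remaining mass is placed on $0$, which stands for a missing edge. In the model of Jog and Loh~\cite{JL}, the weight $W_{uv}$ has distribution $P_a$ when $\sigma(u)=\sigma(v)$, and $P_b$ otherwise. The Renyi divergence of order $\frac12$ between these distributions is
\begin{equation}
\label{EqnRenyi}
-2\log\sum_{\ell=0}^L\sqrt{P_a(\ell)P_b(\ell)}=\frac{\log n}{n}\sum_{\ell=1}^L\left(\sqrt{a_\ell}-\sqrt{b_\ell}\right)^2+O\left(\frac{\log^2n}{n^2}\right).
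\end{equation}
They prove that maximum likelihood succeeds with high probability if the sum on the right exceeds $1$. If the sum is less than $1$ and all $a_\ell,b_\ell$ are positive, it fails with probability at least $\frac13$.

We now let the pair $(a,b)$ vary. Fix a nonempty compact set $\cS\subset\R_+^L\times\R_+^L$ of \emph{states}. A \emph{state assignment} $s$ gives each unordered pair of nodes a state $(a_{uv},b_{uv})\in\cS$. It is arbitrary, except that it does not depend on $\sigma$. Given $\sigma$, the weights are independent, with
\begin{equation}
\label{EqnModel}
W_{uv}\sim P_{M(u,v)},\qquad\text{where}\quad
M(u,v)=\begin{cases}a_{uv}&\text{if }\sigma(u)=\sigma(v),\\ b_{uv}&\text{if }\sigma(u)\ne\sigma(v).\end{cases}
\end{equation}
For convenience, we assign arbitrary states to the diagonal pairs and set $W_{uu}=0$.

A \emph{decoder with list size $m$} knows $\cS$, but not $s$. It observes $W$, may use randomness, and returns at most $m$ labelings. It \emph{succeeds} if one of them satisfies $d(\tau,\sigma)=0$. We study the quantity
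\begin{equation*}
\Succ_n(m)=\sup_{\text{decoders}}\ \inf_s\ \mprob_s(\text{success}).
\end{equation*}
Exact recovery in the usual sense is the case $m=1$.

Let $\cC$ be the convex hull of $\cS$. The success probability of a decoder is an affine function of each single state. Replacing $\cS$ by $\cC$ therefore leaves $\Succ_n(m)$ unchanged, and we allow states in $\cC$ from now on. Define
\begin{equation*}
J=\min_{(a,b)\in\cC}\ \sum_{\ell=1}^L\left(\sqrt{a_\ell}-\sqrt{b_\ell}\right)^2.
\end{equation*}
By equation~\eqref{EqnRenyi}, the smallest Renyi divergence over $\cC$ is $(J+o(1))\log n/n$. A \emph{chain of length $r$} is a sequence $z_0,\dots,z_r$ such that
\begin{equation*}
(z_0,z_1),\ (z_1,z_2),\ \dots,\ (z_{r-1},z_r)\in\cC.
\end{equation*}
The \emph{depth} $D\ge1$ is the supremum of the lengths of all chains. If $\cC$ contains no point $(z,z)$, as is the case when $J>0$, then separation of convex sets gives a vector $w\in\R^L$ with
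\begin{equation}
\label{EqnSep}
\langle w,a-b\rangle\ge1\qquad\text{for all }(a,b)\in\cC.
\end{equation}
The depth is then finite, since $\langle w,z_j\rangle$ is bounded and drops by at least $1$ at each link.

\section{Main results and consequences}
\label{SecMain}

We first state the threshold theorems, then the deterministic result behind them, and then some applications.

\subsection{The threshold and the smallest list}

\begin{theorem}[Proof in Section~\ref{SecAch}]
\label{ThmAch}
Suppose $J>1$. There is a polynomial-time decoder with list size $D$ whose success probability tends to $1$, uniformly over all state assignments.
\end{theorem}

Neither the condition on $J$ nor the list size can be improved:

\begin{theorem}[Proof in Section~\ref{SecImp}]
\label{ThmImp}
Fix $m\ge1$.
\begin{itemize}
\item[(a)] If $J<1$, then $\Succ_n(m)\to0$.
\item[(b)] If there is a chain of length $r$, then $\Succ_n(m)\le m/r+o(1)$.
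\end{itemize}
\end{theorem}

A decoder with list size $m<D$ may return $m$ random entries of the list in Theorem~\ref{ThmAch}. We thus obtain the limiting success probability for every list size.

\begin{corollary}
\label{CorLimit}
For all fixed $K\ge2$, $L\ge1$, and $m\ge1$,
\begin{equation*}
\lim_{n\to\infty}\Succ_n(m)=\begin{cases}0&\text{if }J<1,\\ \min\{1,\,m/D\}&\text{if }J>1.\end{cases}
\end{equation*}
\end{corollary}

When $\cS$ is a single point with $a\ne b$, we have $D=1$ and recover the threshold of Jog and Loh. In general, let $A$ and $B$ be the projections of $\cC$ onto its two factors. Then $D=1$ exactly when $A$ and $B$ are disjoint. The size of the gap between $A$ and $B$ plays no role, because $J$ only compares distributions that belong to the same state. By contrast, an adversary who knew $\sigma$ could produce the homogeneous model for any $a\in A$ and $b\in B$. When $D\ge2$, it could make $W$ independent of $\sigma$.

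\begin{remark}
The proof of Theorem~\ref{ThmAch} uses the independence of $s$ and $\sigma$ only through Lemma~\ref{LemRandom}, whose failure probability is $e^{-cn}$. By a union bound, the theorem remains true if the adversary sees $\sigma$ and then picks $s$ from a menu of $e^{o(n)}$ assignments fixed in advance. In other words, it may know $o(n)$ bits about the communities.
\end{remark}

\subsection{The number of explanations of a graph}
\label{SecFit}

An adversary who does not know $\sigma$ must treat all communities alike. Roughly speaking, each node then has a twin in every other community, with the same pattern of states. Our decoder searches for labelings with this property.

An \emph{array} is a symmetric map $Y:V\times V\to\R^L$. Each coordinate acts on functions by $(Y_\ell f)(u)=\frac1N\sum_vY_\ell(u,v)f(v)$. We put $\|f\|_2^2=\frac1N\sum_uf(u)^2$, and we let $\|Y\|$ be the largest of the $L$ operator norms.

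A \emph{frame} is a bijection $(\tau,\iota):V\to[K]\times[n]$. It consists of a labeling $\tau$ and a division of $V$ into $n$ \emph{fibers} $\iota^{-1}(i)$, each containing one node of every label. An array $X$ is \emph{admissible} for the frame if there are states $(a_{ij},b_{ij})=(a_{ji},b_{ji})\in\cC$, for $i,j\in[n]$, such that
\begin{equation*}
X(u,v)=\begin{cases}a_{\iota(u)\iota(v)}&\text{if }\tau(u)=\tau(v),\\ b_{\iota(u)\iota(v)}&\text{if }\tau(u)\ne\tau(v).\end{cases}
\end{equation*}
We say that $\tau$ \emph{$\eta$-fits} $Y$ if $\|X-Y\|\le\eta$ for some $X$ that is admissible for some frame $(\tau,\iota)$.

\begin{theorem}[Proof in Section~\ref{SecStruct}]
\label{ThmStruct}
Let $\cC\subset\R^L\times\R^L$ be a compact convex set of depth $D$ that contains no point $(z,z)$. For every $K\ge2$ and $\epsilon>0$, there is an $\eta>0$ with the following property: For every $n$ and every array $Y$, the labelings that $\eta$-fit $Y$ can be divided into at most $D$ groups, each of diameter at most $\epsilon$ with respect to $d$.
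\end{theorem}

The difficulty is that competing labelings need not be independent. For example, take $K=2$, spread the nodes evenly over the vertices of a hexagon, and let $Y(u,v)=z_j$ when $u$ and $v$ are $j$ steps apart. Suppose $\cC$ contains $(z_0,z_1)$, $(z_1,z_2)$, $(z_2,z_3)$, and $(z_0,z_3)$. Each of the three mirrors through midpoints of opposite sides defines a labeling that fits $Y$ exactly, and any two of these labelings are at distance $\frac13$. The proof shows that all configurations of competing labelings come from reflection groups in a similar way. A chain is then obtained by crossing the mirrors one at a time.

\subsection{Graphical channels, uneven sampling, and censored block models}

A channel with states is called \emph{$r$-symmetrizable} if the adversary, given $r$ inputs of its own, can draw a state so that the output distribution is symmetric in all $r+1$ inputs. For channels with finite alphabets, the average-error capacity with list size $m$ is zero if the channel is $m$-symmetrizable, and equals the random-coding capacity otherwise~\cite{BNP,Hug}. For binary inputs, a symmetric output distribution depends only on the number of inputs equal to ``different,'' so $r$-symmetrizability amounts to a chain of length $r+1$. Corollary~\ref{CorLimit} therefore says that the fixed code of a graphical channel attains the same list size as the best code.

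Our first example is a network whose pairs are observed with unknown and unequal intensities.

\begin{corollary}
Let $\cS=\{(ta,tb):1\le t\le\rho\}$, and suppose $\sum_\ell(\sqrt{a_\ell}-\sqrt{b_\ell})^2>1$. If $a$ and $b$ are not proportional, then $\Succ_n(1)\to1$. If $a=\gamma b$ with $\gamma>1$, then
\begin{equation*}
\Succ_n(1)\longrightarrow\frac{1}{1+\lfloor\log\rho/\log\gamma\rfloor}.
\end{equation*}
\end{corollary}

Indeed, consecutive links of a chain satisfy $tb=t'a$. This is impossible in the first case, and it means $t'=t/\gamma$ in the second.

As an illustration, consider an unweighted graph with $a=9$ and $b=3$. The limit is $1$ for $\rho<3$, it is $\frac12$ for $3\le\rho<9$, and it is $\frac13$ for $9\le\rho<27$. An adversary who knew the communities would prevent exact recovery as soon as $\rho>\frac43$. The corollary also reveals a benefit of weights that is invisible in the homogeneous model. If the edges carry two colors whose proportions differ even slightly within and between communities, then the limit returns to $1$ for every $\rho$.

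Next, consider the censored block model~\cite{ABBS}, in which each pair is examined with probability $\alpha\log n/n$ and a noisy verdict is recorded. Suppose each pair has its own bias $\beta_{uv}\in[0,1-\Delta]$, for a fixed $\Delta\in(0,1]$. The verdict is ``different'' with probability $\beta_{uv}$ within a community, and with probability $\beta_{uv}+\Delta$ between communities. Each link of a chain raises this probability by $\Delta$, so $D=\lfloor1/\Delta\rfloor$. By convexity and symmetry, the minimum defining $J$ is attained at $\beta=(1-\Delta)/2$. This gives the following result:

\begin{corollary}
In the censored block model with arbitrary biases, $\Succ_n(1)$ tends to $1/\lfloor1/\Delta\rfloor$ if $2\alpha(1-\sqrt{1-\Delta^2})>1$, and tends to $0$ if $2\alpha(1-\sqrt{1-\Delta^2})<1$.
\end{corollary}

\subsection{Thresholds for Gaussian weights}

Theorem~\ref{ThmStruct} makes no reference to the noise, so it also applies to dense models. We illustrate this with a symmetric form of submatrix localization.

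\begin{theorem}[Proof in Section~\ref{SecGauss}]
\label{ThmGauss}
Let the states range over a compact convex set $\cC\subset\R^2$, and replace $P_z$ in equation~\eqref{EqnModel} by $\mathcal N(z\sqrt{\log n/n},\,1)$. Then Theorems~\ref{ThmAch} and~\ref{ThmImp} and Corollary~\ref{CorLimit} hold with $J=\min_{(a,b)\in\cC}(a-b)^2/4$.
\end{theorem}

For instance, suppose blocks of height $h$ are added to an unknown background with entries in $[0,\rho]$, both in units of $\sqrt{\log n/n}$. The threshold stays at $h=2$ for every $\rho$, and the smallest list has $1+\lfloor\rho/h\rfloor$ entries.

\section{Proofs of theorems}
\label{SecProofs}

We begin with Theorem~\ref{ThmStruct}, on which the decoder relies. Four lemmas are proved in the appendix. Given a vector $w$ satisfying inequality~\eqref{EqnSep}, we write $Y^w=\sum_\ell w_\ell Y_\ell$. Constants denoted by $C$ depend only on $\cC$, $K$, and $w$, and may change from line to line.

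\subsection{Proof of Theorem~\ref{ThmStruct}}
\label{SecStruct}

A dimension count gives some bound on the number of groups, although a very large one.

\begin{lemma}[Proof in Appendix~\ref{AppCrude}]
\label{LemCrude}
There are positive constants $\epsilon_0,\eta_0,R_0$ such that the following hold for every $n$ and every array $Y$:
\begin{itemize}
\item[(a)] If $\tau$ and $\tau'$ $\eta$-fit $Y$, then $d(\tau,\tau')\le C\big(\eta+\max_k\|Y^w\one_{\tau=k}-Y^w\one_{\tau'=k}\|_2\big)^2$.
\item[(b)] If $\tau$ and $\tau'$ $\eta$-fit $Y$, then either $d(\tau,\tau')\le C\eta^2$ or $d(\tau,\tau')\ge\epsilon_0$.
\item[(c)] At most $R_0$ labelings with pairwise distances at least $\epsilon_0$ can $\eta_0$-fit $Y$.
\end{itemize}
\end{lemma}

Call a family of labelings \emph{separated} if its pairwise distances are at least $\epsilon_0$. Let $R(\eta)$ be the largest size of a separated family that $\eta$-fits a common array, over all $n$. This function is nondecreasing, integer-valued, and finite for $\eta\le\eta_0$. It therefore equals a constant $R$ for all sufficiently small $\eta>0$. By part (b), every labeling that $\eta$-fits $Y$ is within $C\eta^2$ of a member of a maximal separated family. Hence, it suffices to prove that $R\le D$.

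\paragraph{Step 1: Passing to an exact finite configuration.}
Take a sequence $\eta\to0$, and for each term an array $Y$ that is $\eta$-fit by a separated family $\tau_1,\dots,\tau_R$. Let $(\tau_i,\iota_i)$ and $X_i$ be the corresponding frames and admissible arrays. Call a set of nodes \emph{negligible} if its fraction of $V$ tends to $0$ along the sequence.

For $i\le R$ and $\pi\in S_K$, let $g=g_{i,\pi}$ be the permutation of $V$ that preserves $\iota_i$ and satisfies $\tau_i\circ g=\pi\circ\tau_i$. Write $X^g(u,v)=X(gu,gv)$. Since $X_i^g=X_i$, we have for every $j$ that
\begin{equation*}
\|X_j^g-Y\|\le\|X_j^g-X_i^g\|+\|X_i-Y\|\le3\eta.
\end{equation*}
Thus $\tau_j\circ g$ is a labeling that $3\eta$-fits $Y$. Eventually $R(3\eta)=R$, so this labeling cannot be added to the separated family. By Lemma~\ref{LemCrude}(b), it agrees with a relabeling of some $\tau_{j'}$ outside a negligible set.

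For $\omega\in[K]^R$, let $V_\omega=\{u:(\tau_1(u),\dots,\tau_R(u))=\omega\}$. We have just shown that there is a map $\bar g:[K]^R\to[K]^R$ such that $g$ sends all but a negligible part of $V_\omega$ into $V_{\bar g\omega}$. Pass to a subsequence along which all the maps $\bar g_{i,\pi}$ are constant and the fractions $|V_\omega|/N$ converge to limits $\mu(\omega)$. Let $\Omega$ be the support of $\mu$. Along a further subsequence, for all $\omega,\omega'\in\Omega$, the average of $X_1$ over $V_\omega\times V_{\omega'}$ converges to a limit $Z(\omega,\omega')\in\R^L$. Every $X_i$ has the same limiting averages, since $\|X_i-X_1\|\to0$.

For $\omega\in\Omega$, the point $\bar g\omega$ is uniquely determined by $g$, and $\mu(\bar g\omega)\ge\mu(\omega)$. It follows that $\pi\mapsto\bar g_{i,\pi}$ is an action of $S_K$ on $\Omega$ that preserves $\mu$. In particular, $gV_\omega$ and $V_{\bar g\omega}$ differ by a negligible set.

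Define a \emph{system} to be a map $\tau:\Omega\to[K]$ together with an action $\pi\mapsto g_\pi$ of $S_K$ on $\Omega$, such that
\begin{itemize}
\item[(S1)] $\mu(g_\pi\omega)=\mu(\omega)$ and $Z(g_\pi\omega,g_\pi\omega')=Z(\omega,\omega')$;
\item[(S2)] $\tau(g_\pi\omega)=\pi(\tau(\omega))$, and $g_\pi\omega=\omega$ whenever $\pi$ fixes $\tau(\omega)$;
\item[(S3)] $\big(Z(\omega,\omega'),\,Z(\omega,g_\pi\omega')\big)\in\cC$ whenever $\tau(\omega)=\tau(\omega')\ne\pi(\tau(\omega'))$.
\end{itemize}
For each $i$, the coordinate $\omega\mapsto\omega_i$ and the action $\bar g_{i,\pi}$ form a system. Properties (S1) and (S2) are inherited from $X_i$ and $g_{i,\pi}$. For (S3), note that $(X_i(u,v),X_i(u,g_{i,\pi}v))\in\cC$ for all $u\in V_\omega$ and $v\in V_{\omega'}$, and then average and take limits in the closed convex set $\cC$. We call these the $R$ \emph{original} systems. They induce distinct partitions of $\Omega$, because the labelings $\tau_i$ are separated.

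\paragraph{Step 2: Transpositions act as reflections.}
Consider the self-adjoint operator on $L^2(\Omega,\mu)$ given by
\begin{equation*}
(Tf)(\omega)=\sum_{\omega'}\mu(\omega')\,\langle w,Z(\omega,\omega')\rangle\,f(\omega'),
\end{equation*}
and denote its eigenspaces by $E_\lambda$. Fix any system and two labels $k\ne k'$. Let $t=g_{(k\,k')}$ and $\Omega_k=\tau^{-1}(k)$. By (S1), the map $f\mapsto f\circ t$ is an orthogonal involution that commutes with $T$.

Call $f$ \emph{odd} if $f\circ t=-f$. By (S2), odd functions vanish outside $\Omega_k\cup\Omega_{k'}$, and restriction identifies them with arbitrary functions on $\Omega_k$. For odd $f$ and $\omega\in\Omega_k$,
\begin{equation}
\label{EqnOdd}
(Tf)(\omega)=\sum_{\omega'\in\Omega_k}\mu(\omega')\,\big\langle w,\,Z(\omega,\omega')-Z(\omega,t\omega')\big\rangle\,f(\omega').
\end{equation}
By (S3) and inequality~\eqref{EqnSep}, the matrix in equation~\eqref{EqnOdd} has strictly positive entries. The Perron--Frobenius theorem shows that its largest eigenvalue $\lambda$ is simple and has a strictly positive eigenvector. Extend this eigenvector by zero outside $\Omega_k$, normalize it in $L^2(\mu)$, and call it $\varphi_k$.

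The map $g_\pi$ carries the matrix for $(k,k')$ to the matrix for $(\pi(k),\pi(k'))$, and it fixes $\Omega_k$ pointwise when $\pi(k)=k$. Hence, $\lambda$ depends only on the system, $\varphi_k$ does not depend on $k'$, and $\varphi_k\circ t=\varphi_{k'}$. We call $\lambda$ the \emph{level} of the system, and we call the functions
\begin{equation*}
\alpha_{kk'}=\varphi_k-\varphi_{k'}\in E_\lambda
\end{equation*}
its \emph{roots}. The root $\alpha_{kk'}$ is positive exactly on $\Omega_k$. It spans the odd functions in $E_\lambda$, and there are no nonzero odd functions in $E_{\lambda'}$ for $\lambda'>\lambda$. Therefore, $t$ acts on $E_\lambda$ as the orthogonal reflection $s_\alpha$ in the hyperplane perpendicular to $\alpha=\alpha_{kk'}$, and it acts trivially on every higher eigenspace.

Let $x_\lambda(\omega)\in E_\lambda$ be the vector with $\langle f,x_\lambda(\omega)\rangle=f(\omega)$ for all $f\in E_\lambda$. The previous paragraph gives
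\begin{equation}
\label{EqnReflect}
x_\lambda(t\omega)=s_\alpha x_\lambda(\omega),\qquad\text{and}\qquad x_{\lambda'}(t\omega)=x_{\lambda'}(\omega)\quad\text{for }\lambda'>\lambda.
\end{equation}
Let $\Phi_\lambda$ be the finite set of roots of \emph{all} systems of level $\lambda$. If $(\tau',g')$ is a system, then so is $(\tau'\circ t,\,tg't)$. It has the same level, and its roots are those of $(\tau',g')$ composed with $t$. Thus $s_\alpha\Phi_\lambda=\Phi_\lambda$ for every $\alpha\in\Phi_\lambda$, so $\Phi_\lambda$ is the root system of a finite reflection group.

\paragraph{Step 3: Crossing the mirrors.}
Fix a base point $\omega_*\in\Omega$. Suppose a root $\alpha\in\Phi_\lambda$, with associated transposition $t$, satisfies $\alpha(\omega_*)>0$ and $\alpha(\omega)>0$. We then call $\omega\to t\omega$ a \emph{move} of level $\lambda$. By (S3), every move satisfies
\begin{equation*}
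\big(Z(\omega_*,\omega),\,Z(\omega_*,t\omega)\big)\in\cC.
\end{equation*}
So $R$ consecutive moves produce a chain of length $R$.

Let $R_\lambda$ be the number of original systems of level $\lambda$. We claim that if $x_\lambda(\omega)=x_\lambda(\omega_*)$, then at least $R_\lambda$ consecutive moves of level $\lambda$ can be made from $\omega$. Granting the claim, start at $\omega_*$ and treat the levels in increasing order. By equation~\eqref{EqnReflect}, moves of lower levels do not change $x_\lambda$, so the claim applies at each level. This yields at least $\sum_\lambda R_\lambda=R$ moves, and hence $R\le D$. It remains to prove the claim.

\textbf{Case 1: $K=2$.} Roots vanish nowhere on $\Omega$, so $x_\lambda(\omega_*)$ lies in an open chamber $F_0$ of the arrangement $\{\alpha^\perp:\alpha\in\Phi_\lambda\}$. The signs of a root determine the partition of its system, so the arrangement has $r\ge R_\lambda$ hyperplanes. A generic line segment from $F_0$ to $-F_0$ crosses these hyperplanes once each, one at a time. Let $F_0,F_1,\dots,F_r$ be the chambers it visits. The chambers $F_0$ and $F_{j-1}$ lie on the same side of the $j$th hyperplane. Reflection in that hyperplane preserves the arrangement, and so it maps $F_{j-1}$ onto $F_j$. By equation~\eqref{EqnReflect}, the corresponding transpositions give $r$ consecutive moves.

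\textbf{Case 2: $K\ge3$.} In this case, the configuration is more rigid:

\begin{lemma}[Proof in Appendix~\ref{AppOrth}]
\label{LemOrth}
Let $K\ge3$. If two systems have the same level and induce different partitions, then every root of one is orthogonal to every root of the other.
\end{lemma}

From each original system of level $\lambda$, choose a root that is positive at $\omega_*$. These roots are also positive at $\omega$. By Lemma~\ref{LemOrth} and equation~\eqref{EqnReflect}, applying the transposition of one of them does not change the values of the others. The $R_\lambda$ transpositions therefore give consecutive moves. This proves the claim and the theorem.

\subsection{Proof of Theorem~\ref{ThmAch}}
\label{SecAch}

As is standard~\cite{ABH,MNS}, the decoder first finds approximate labelings and then corrects them by local voting.

\paragraph{Choice of voting weights.}
Define
\begin{equation*}
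\psi_w(a,b)=\sum_{\ell=1}^L\big[a_\ell(1-e^{-w_\ell})+b_\ell(1-e^{w_\ell})\big].
\end{equation*}
This function is linear in $(a,b)$ and concave in $w$, and its supremum over $w$ is $\sum_\ell(\sqrt{a_\ell}-\sqrt{b_\ell})^2$. By the minimax theorem, $\sup_w\min_{\cC}\psi_w=J>1$. Fix $w$ and $\delta>0$ such that $\min_\cC\psi_w=1+3\delta$. Since $\psi_w(a,b)\le\langle w,a-b\rangle$, this vector satisfies inequality~\eqref{EqnSep}.

\paragraph{Properties of the data.}
We use two lemmas. The first is a spectral form of the weak regularity lemma of Frieze and Kannan~\cite{FrK}. Given a partition of $V$ into cells, let $\bar Y$ denote the array obtained by averaging $Y$ over each pair of cells.

\begin{lemma}[Proof in Appendix~\ref{AppReg}]
\label{LemReg}
Let $0<\theta<\frac12$, and suppose $\|Y-M\|\le\theta^3$ for an array $M$ with entries bounded by a constant. From $Y$, one can compute in polynomial time a partition with $\|Y-\bar Y\|\le C\theta$, whose number of cells is bounded independently of $n$.
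\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{AppRandom}]
\label{LemRandom}
For every $\theta>0$, there is a $c>0$ such that for all large $n$ and every state assignment, the following hold with probability at least $1-e^{-cn}$ over $\sigma$:
\begin{itemize}
\item[(a)] $\sigma$ $\theta$-fits the array $M$ of equation~\eqref{EqnModel}.
\item[(b)] For all $u$, $k$, and $k'$, the pair $\big(\frac1n\sum_{\sigma(v)=k}a_{uv},\ \frac1n\sum_{\sigma(v)=k'}b_{uv}\big)$ is within distance $\theta$ of $\cC$.
\end{itemize}
\end{lemma}

Let $\theta$ be a small constant, and condition on a labeling $\sigma$ with properties (a) and (b). Define $Y_\ell(u,v)=\frac{n}{\log n}\one\{W_{uv}=\ell\}$. We claim that with probability $1-o(1)$, uniformly in $s$ and $\sigma$,
\begin{align}
\|Y-M\|&\le\frac{C}{\sqrt{\log n}},\qquad\text{and}\label{EqnNorm}\\
(Y^w\one_{\sigma=\sigma(u)})(u)-(Y^w\one_{\sigma=k})(u)&\ge\frac\delta K\qquad\text{for all $u$ and all $k\ne\sigma(u)$.}\label{EqnMargin}
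\end{align}
Theorem 5.2 of Lei and Rinaldo~\cite{LR} states that a graph on $N$ nodes with independent edges, each of probability $O(\log N/N)$, has an adjacency matrix within $O(\sqrt{\log N})$ of its mean in spectral norm, with probability at least $1-1/N$. Applying this to each color gives inequality~\eqref{EqnNorm}; the diagonal contributes only $O(1/N)$.

For inequality~\eqref{EqnMargin}, put $w_0=0$. The left side equals $G/(K\log n)$, where
\begin{equation*}
G=\sum_{\sigma(v)=\sigma(u)}w_{W_{uv}}-\sum_{\sigma(v)=k}w_{W_{uv}}.
\end{equation*}
Let $(\tilde a,\tilde b)$ be the pair in Lemma~\ref{LemRandom}(b) for the labels $\sigma(u)$ and $k$. By independence and the bound $1-x\le e^{-x}$,
\begin{equation*}
\mathbb E\,e^{-G}\le\exp\big(-\psi_w(\tilde a,\tilde b)\log n+o(1)\big)\le n^{-1-2\delta},
\end{equation*}
provided $\theta$ is small. Hence $\mprob(G\le\delta\log n)\le n^{-1-\delta}$, and a union bound completes the claim. The rest of the proof is deterministic.

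\paragraph{Local voting.}
Given a map $\tau:V\to[K]$, a round of voting assigns to each node $u$ a label maximizing $(Y^w\one_{\tau=k})(u)$. Suppose $\tau$ differs from a relabeling of $\sigma$, which we again call $\sigma$, on a fraction $q\le2\epsilon$ of the nodes. Put $f_k=\one_{\tau=k}-\one_{\sigma=k}$. Then $|M^wf_k|\le Cq$ pointwise, and we fix $\epsilon<\frac12$ so small that this is at most $\delta/(4K)$.

By inequality~\eqref{EqnMargin}, a node $u$ can receive the wrong label only if $|(Y^wf_k)(u)|\ge\delta/(2K)$ for some $k$. In that case, $|((Y-M)^wf_k)(u)|\ge\delta/(4K)$. By inequality~\eqref{EqnNorm}, the fraction of such nodes is at most
\begin{equation*}
\Big(\frac{4K}\delta\Big)^2\sum_k\|(Y-M)^wf_k\|_2^2\le\frac{Cq}{\log n}\le\frac q2.
\end{equation*}
So $\lceil\log_2N\rceil$ rounds of voting recover $\sigma$ exactly. It remains to find at most $D$ labelings, one of which is within $2\epsilon$ of $\sigma$.

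\paragraph{The search.}
Take $\eta$ from Theorem~\ref{ThmStruct}, and decrease it until $C\eta^2\le\epsilon$, where $C$ is the constant in Lemma~\ref{LemCrude}(a). Compute the partition of Lemma~\ref{LemReg}. If $\theta$ is small enough, Lemma~\ref{LemRandom}(a) and inequality~\eqref{EqnNorm} show that $\sigma$ $(\eta/2)$-fits $\bar Y$.

In a frame, define the \emph{class} of a fiber to be the list of cells containing its $K$ nodes, in the order of their labels. The \emph{type} of the frame records the number of fibers in each class. There are polynomially many types. A table of counts is a type exactly when it uses each cell as many times as the cell has nodes, and a frame of that type is then easily built. Two frames of the same type differ only by a renumbering of fibers and a permutation of $V$ that preserves the cells. Such a permutation also preserves $\bar Y$.

For each type, the decoder builds one frame $(\tau,\iota)$ and tests it. To do so, it examines the admissible arrays in which $(a_{ij},b_{ij})$ depends only on the classes of $i$ and $j$, and belongs to a fixed finite $(\eta/2)$-net of $\cC$. There are boundedly many such arrays. The decoder accepts $\tau$ if one of them is within $\eta$ of $\bar Y$.

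The test accepts whenever some admissible $X$ for that frame is within $\eta/2$ of $\bar Y$. Indeed, average $X$ over the partition of $V$ by label and class. This operation is a contraction, it fixes $\bar Y$, and it preserves admissibility because $\cC$ is convex. Rounding to the net then adds at most $\eta/2$.

In particular, the decoder accepts a labeling $\tau$ whose frame has the same type as the frame with which $\sigma$ fits. These two labelings have the same label counts in every cell, so $\bar Y^w\one_{\tau=k}=\bar Y^w\one_{\sigma=k}$ for all $k$. Lemma~\ref{LemCrude}(a) gives $d(\tau,\sigma)\le\epsilon$.

Finally, the decoder keeps a maximal set of accepted labelings with pairwise distances greater than $\epsilon$. All of them $\eta$-fit $\bar Y$, so there are at most $D$, by Theorem~\ref{ThmStruct}. By maximality, one of them is within $2\epsilon$ of $\sigma$. Applying local voting to each of them, and discarding any unbalanced outcomes, completes the proof.

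\subsection{Proof of Theorem~\ref{ThmImp}}
\label{SecImp}

\textbf{Part (a).} We use a version of the swapping argument in~\cite{ABH,JL} that allows some $a_\ell$ or $b_\ell$ to vanish. Give every pair the same state $(a,b)$, chosen to attain $J$. The likelihood of a labeling then depends only on the number of within-community edges of each color.

Let $V_1$ and $V_2$ be the first two communities. Fix subsets $H_k\subset V_k$ of size $\lfloor n/\log^2n\rfloor$, and let $H=H_1\cup H_2$. Put $c_\ell=\sqrt{a_\ell b_\ell}$. Call $u\in H$ \emph{tied} if, for every $\ell\ge1$, it has exactly $\lfloor c_\ell\log n\rfloor$ edges of color $\ell$ to each of $V_1\setminus H$ and $V_2\setminus H$. By Stirling's formula, the logarithm of the probability of this event is
\begin{equation*}
-\log n\sum_{\ell=1}^L\Big(a_\ell-c_\ell+c_\ell\log\frac{c_\ell}{a_\ell}+b_\ell-c_\ell+c_\ell\log\frac{c_\ell}{b_\ell}\Big)+o(\log n)=-(J+o(1))\log n,
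\end{equation*}
where the logarithmic terms are zero when $c_\ell=0$. These events are independent of each other and of the edges inside $H$. A given node has an edge inside $H$ with probability $O(1/\log n)$. By the Chebyshev and Markov inequalities, with high probability each $H_k$ contains at least $n^{(1-J)/2}$ tied nodes with no edges inside $H$.

Exchanging such a node in $H_1$ with such a node in $H_2$ leaves the likelihood unchanged. With high probability, the true partition therefore has posterior probability at most $n^{-(1-J)}$. For any $W$, the listed partitions with such small posterior probability have total posterior mass at most $mn^{-(1-J)}$. The success probability is thus at most $mn^{-(1-J)}+o(1)$.

\medskip
\noindent\textbf{Part (b).} This is the symmetrization argument of~\cite{BNP,Hug}. Let $z_0,\dots,z_r$ be a chain. The adversary draws independent uniform labelings $\sigma_2,\dots,\sigma_r$. If exactly $j$ of them give $u$ and $v$ different labels, it assigns the state $(z_j,z_{j+1})$ to the pair.

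Write $\sigma_1=\sigma$. Then $M(u,v)=z_{j'}$, where $j'$ is the number of labelings among $\sigma_1,\dots,\sigma_r$ that give $u$ and $v$ different labels. The $r$ labelings are therefore exchangeable given $W$, and each is equally likely to appear in the list. With probability $1-o(1)$ they define distinct partitions, in which case at most $m$ of them appear. Hence the success probability, averaged over the adversary's randomness, is at most $m/r+o(1)$. Some fixed assignment satisfies the same bound.

\subsection{Proof of Theorem~\ref{ThmGauss}}
\label{SecGauss}

Suppose $J>1$. Since $\cC$ is convex, $a-b$ has a constant sign $w\in\{\pm1\}$, and inequality~\eqref{EqnSep} holds. Let $Y=\sqrt{n/\log n}\,W$. The centered matrix of weights has spectral norm $O(\sqrt n)$ with high probability, which gives inequality~\eqref{EqnNorm}. By Lemma~\ref{LemRandom}(b), $K$ times the left side of inequality~\eqref{EqnMargin} is Gaussian, with mean at least $2\sqrt J-C\theta$ and variance at most $2/\log n$. It falls below $\delta$ with probability at most $n^{-(2\sqrt J-C\theta-\delta)^2/4}$, which is $o(1/n)$ for small $\theta$ and $\delta$. So inequality~\eqref{EqnMargin} holds as well, and the rest of Section~\ref{SecAch} applies.

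The proof of Theorem~\ref{ThmImp}(b) is unchanged. For part (a), use a constant state attaining $J<1$. The case $a=b$ is trivial, so assume by symmetry that $a>b$. The likelihood is then increasing in the total within-community weight. For $u\in H_1$, write
\begin{equation*}
\sum_{v\in V_1}W_{uv}-\sum_{v\in V_2}W_{uv}=G_u+G_u',
\end{equation*}
where $G_u'$ collects the terms with $v\in H$. Make the symmetric definition for $u\in H_2$. The events $\{G_u\le-\sqrt n\}$ have probability $n^{-J-o(1)}$, and they are independent of each other and of the edges inside $H$. Also, $\mprob(G_u'>\sqrt n/2)\to0$.

As before, with high probability each $H_k$ contains at least $n^{(1-J)/2}$ nodes with $G_u+G_u'\le-\sqrt n/2$. Exchanging two such nodes $u\in H_1$ and $v\in H_2$ raises the within-community weight by at least $\sqrt n-2|W_{uv}|$. With high probability, this is positive for all pairs. The posterior bound of Section~\ref{SecImp} follows.

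\section{Discussion and open questions}
\label{SecDiscussion}

We have shown that the Renyi divergence of order $\frac12$ still locates the threshold when the edge distributions vary arbitrarily. Apart from forcing the least favorable divergence, the variation creates only a finite ambiguity, whose size is the depth of the state set. Our results do not cover the boundary case $J=1$, and several other questions remain.

\begin{itemize}
\item \textbf{Adversaries with a budget.} Suppose each state has a cost, and the average cost at each node is limited. The adversary might now make all edges between two halves of the graph uninformative, while leaving every node with a strong signal inside its own half. This attack uses the structure of the graph, so the classical list size need not remain the correct one.

\item \textbf{Unbounded variation.} We have assumed that the variation of the states has the same order as the signal. If the state set grows with $n$, as with a Gaussian background of constant size, the compactness argument of Section~\ref{SecStruct} no longer applies. We do not know whether a list of polynomial size always suffices above the Renyi threshold.

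\item \textbf{Practical algorithms.} The constant $\eta$ in Theorem~\ref{ThmStruct} is not explicit, and the degree of our polynomial running time depends on it. Step 2 of the proof shows that the candidates are determined by sign patterns of eigenvectors. It would be useful to turn this into a fast spectral method with list size $D$.
\end{itemize}

\appendix

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{LemCrude}}
\label{AppCrude}

Let $X$ and $X'$ be admissible arrays for $\tau$ and $\tau'$, each within $\eta$ of $Y$. For $k\ne\tau(u)$, inequality~\eqref{EqnSep} gives
\begin{equation*}
(X^w\one_{\tau=\tau(u)})(u)-(X^w\one_{\tau=k})(u)=\frac1N\sum_{j=1}^n\langle w,\,a_{\iota(u)j}-b_{\iota(u)j}\rangle\ge\frac1K,
\end{equation*}
and the same holds for $X'$ and $\tau'$. Put $f_k=X^w\one_{\tau=k}-(X')^w\one_{\tau'=k}$. If $\tau(u)\ne\tau'(u)$, then $f_{\tau(u)}(u)-f_{\tau'(u)}(u)\ge2/K$, so
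\begin{equation}
\label{EqnJump}
\max_k|f_k(u)|\ge\frac1K.
\end{equation}
The fraction $q$ of such nodes is therefore at most $K^2\sum_k\|f_k\|_2^2$. Part (a) follows by the triangle inequality.

For part (b), relabel $\tau'$ so that $q=d(\tau,\tau')$, and write
\begin{equation*}
f_k=X^w(\one_{\tau=k}-\one_{\tau'=k})+(X-X')^w\one_{\tau'=k}.
\end{equation*}
The first term is bounded pointwise by $Cq$. Choose $\epsilon_0$ so that this is at most $1/(2K)$ when $q<\epsilon_0$. The second term has norm at most $C\eta$. If $q<\epsilon_0$, inequality~\eqref{EqnJump} then gives $q\le C\eta^2$.

For part (c), all labelings in the family $2\eta_0$-fit the admissible array $X$ of one of them. Since $X$ is bounded, the squared eigenvalues of $X^w$ sum to at most $C$. For any $\theta>0$, the operator $X^w$ is thus within $\theta$ of an operator of rank at most $C/\theta^2$. That operator sends the tuples $(\one_{\tau=k})_k$ into a bounded subset of a space of dimension at most $KC/\theta^2$. If the family is larger than a constant $R_0$ depending on $\theta$, then two of these images are within $\theta$ of each other. By part (a), the two labelings are within $C(\eta_0+\theta)^2$. This is less than $\epsilon_0$ when $\theta$ and $\eta_0$ are small, a contradiction.

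\subsection{Proof of Lemma~\ref{LemOrth}}
\label{AppOrth}

We use the following consequence of the classification of finite reflection groups and their degrees~\cite[Sections 3.5 and 3.7]{Hum}. If an irreducible finite reflection group preserves a nonzero cubic form on the span of its roots, then it has type $A_r$ for some $r\ge2$. That is, it is the symmetric group $S_{r+1}$, permuting the coordinates of $\{y\in\R^{r+1}:\sum_py_p=0\}$.

Fix a system of level $\lambda$. Its roots are connected under non-orthogonality, so they lie in one irreducible component $\Phi'$ of $\Phi_\lambda$. Let $U$ be the span of $\Phi'$. The cubic form $Q(f)=\sum_\omega\mu(\omega)f(\omega)^3$ on $U$ is invariant, because each reflection acts by a $\mu$-preserving permutation of $\Omega$. It is nonzero, since
\begin{equation*}
Q(\alpha_{12}+\alpha_{13})=Q(2\varphi_1-\varphi_2-\varphi_3)=6\sum_\omega\mu(\omega)\varphi_1(\omega)^3>0.
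\end{equation*}
All roots have norm $\sqrt2$, so we may identify $\Phi'$ isometrically with $\{e_p-e_q:p\ne q\}\subset\R^{r+1}$.

The roots $\alpha_{12},\dots,\alpha_{1K}$ have pairwise inner products equal to $1$. Hence they all share the index $p$, or they all share the index $q$. After permuting coordinates, and negating the identification if necessary, we have $\alpha_{kk'}=e_k-e_{k'}$ for all distinct $k,k'\le K$.

Let $y(\omega)$ be the projection of $x_\lambda(\omega)$ onto $U$. Then $y_k(\omega)-y_{k'}(\omega)=\varphi_k(\omega)-\varphi_{k'}(\omega)$. Among the first $K$ coordinates of $y(\omega)$, one is therefore strictly largest and the others are equal. By equation~\eqref{EqnReflect}, the set of vectors $y(\omega)$ is closed under all permutations of coordinates, so the same pattern holds for \emph{any} $K$ coordinates.

Suppose $r+1>K$, and arrange $K+1$ coordinates of some $y(\omega)$ as $y_1\ge\dots\ge y_{K+1}$. The first $K$ of them give $y_2=y_3$, and the last $K$ give $y_2>y_3$. This contradiction shows that $r+1=K$, so $\Phi'$ consists exactly of the roots of our system.

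If a root of a second system of level $\lambda$ is not orthogonal to $\Phi'$, then all roots of that system lie in $\Phi'$. The sets on which roots are positive are the classes of the partition, so the two systems induce the same partition.

\subsection{Proof of Lemma~\ref{LemReg}}
\label{AppReg}

Let $B_0\ge1$ bound the entries of $M$, and fix a coordinate $\ell$. The squared eigenvalues of $M_\ell$ sum to at most $B_0^2$. By Weyl's inequality, $Y_\ell$ has at most $4B_0^2/\theta^2$ eigenvalues $\lambda$ with $|\lambda|>\theta$. Take orthonormal eigenfunctions for these eigenvalues.

Each such eigenfunction $f$ is within $\theta^2$ in norm of $M_\ell f/\lambda$, which is bounded pointwise by $B_0/\theta$. Clipping $f$ to $[-B_0/\theta,B_0/\theta]$ and rounding to multiples of $\theta^2$ therefore changes it by at most $2\theta^2$ in norm. Partition $V$ by the values of all the rounded functions, over all $\ell$. The number of cells is bounded independently of $n$.

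Let $\Pi$ be the orthogonal projection onto functions that are constant on cells. Then $\|f-\Pi f\|_2\le2\theta^2$ for each eigenfunction above, so
\begin{equation*}
\|Y_\ell(1-\Pi)\|\le\theta+\|Y_\ell\|\cdot\frac{2B_0}\theta\cdot2\theta^2\le C\theta.
\end{equation*}
Since $\bar Y_\ell=\Pi Y_\ell\Pi$ and $\|Y_\ell-\Pi Y_\ell\Pi\|\le2\|Y_\ell(1-\Pi)\|$, the lemma follows.

\subsection{Proof of Lemma~\ref{LemRandom}}
\label{AppRandom}

Each community is a uniformly random subset of size $n$. By Hoeffding's inequality for sampling without replacement, the pair in part (b) is within $\theta$ of $\frac1N\sum_v(a_{uv},b_{uv})\in\cC$, except with exponentially small probability. A union bound proves part (b).

For part (a), let $\gamma>0$ be small. Apply Lemma~\ref{LemReg} to the bounded array of states, which has $2L$ coordinates. We obtain a nonrandom partition, with boundedly many cells, such that $\|a-\bar a\|\le\gamma$ and $\|b-\bar b\|\le\gamma$. By convexity, $(\bar a_{uv},\bar b_{uv})\in\cC$.

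Writing $\Pi_k$ for multiplication by $\one_{\sigma=k}$, we have $M=b+\sum_k\Pi_k(a-b)\Pi_k$. Define $M'$ by the same formula, with $\bar a$ and $\bar b$ in place of $a$ and $b$. Restriction to diagonal blocks does not increase the operator norm, so $\|M-M'\|\le3\gamma$.

By Hoeffding's inequality again, except with exponentially small probability, every cell is divided almost evenly among the communities. We may then group all but $\gamma^2N$ nodes into fibers that lie inside single cells and contain one node from each community. The remaining nodes have equally many of each label, and we group them into fibers arbitrarily.

Choose a node $u_i$ from each fiber, and let $X$ be the admissible array with states $(\bar a_{u_iu_j},\bar b_{u_iu_j})$. It agrees with $M'$ outside the rows and columns of the remaining nodes. Bounding the operator norm by the Frobenius norm gives $\|X-M'\|\le C\gamma$. Hence $\|X-M\|\le\theta$ when $\gamma$ is small enough.

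\end{document}
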